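\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{myprop}{Proposition}
\newtheorem{mycor}{Corollary}

\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\Pen}{Pen}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\abs}[1]{\left|#1\right|}

\title{A short proof of the existence of penalised likelihood estimates
for Gaussian precision matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A penalised likelihood estimate of a Gaussian precision matrix can exist even
though the sample covariance matrix $S$ is singular. Carter gave logarithmic
tail conditions on the diagonal and off-diagonal penalties under which it does.
We derive all of these conditions from one elementary inequality, which bounds
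the log-likelihood using a principal minor of $S$ and the complementary diagonal
entries of the precision matrix. No analysis of eigenvectors is needed, and the
penalties may be discontinuous. A short additional argument improves the joint
condition to one with the best possible threshold.
\end{abstract}

Given a $p\times p$ positive semidefinite (PSD) matrix $S=(s_{ij})$, a penalised
likelihood estimate of the precision matrix $\Theta=(\theta_{ij})$ is a maximiser
\[
 \hat\Theta_{\Pen}\in\argmax_{\Theta\succ0}\
 \log\det\Theta-\tr(S\Theta)-\Pen(\Theta)
\]
over the positive definite (PD) matrices. We take the penalty to be separable,
\[
 \Pen(\Theta)=\sum_{i=1}^p\pen_D(\theta_{ii})+\sum_{i<j}\pen(\theta_{ij}),
\]
with $\pen_D:(0,\infty)\to[0,\infty)$ and $\pen:\mathbb R\to[0,\infty)$ lower
semicontinuous.

For singular $S$ the likelihood is unbounded, so existence depends on the growth
of the penalty. The graphical lasso was treated by
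\citet[Theorem 1]{Banerjee2008} and, with an unpenalised diagonal, by
\citet[Theorem 8.7]{Lauritzen2022}. \citet[Theorem 1.1]{CarterMolinari2025}
obtained existence with probability 1 under a logarithmic diagonal penalty.
Conditions for general separable penalties were then found by
\citet{Carter2025}. The purpose of this paper is to give a simpler,
self-contained proof of Carter's existence results.

Section \ref{sec:summary} states the results and compares the proofs, and
Section \ref{sec:bg} fixes notation. The proof is in Sections
\ref{sec:lik}--\ref{sec:joint}, which deal in turn with the likelihood, the
diagonal penalty, and the off-diagonal and joint penalties. Sections
\ref{sec:gen} and \ref{sec:Bayes} contain extensions on which the proof does not
depend.

\section{Summary of results and discussion}\label{sec:summary}

\subsection{Existence conditions}

Write $m_0=p-\operatorname{rank}S$, and measure the tails of the penalties by
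\[
 c_D=\liminf_{x\to\infty}\frac{\pen_D(x)}{\log x},\qquad
 c_O=\liminf_{\abs x\to\infty}\frac{\pen(x)}{\log\abs x},
\]
both of which lie in $[0,\infty]$.

\begin{theorem}[\citealp{Carter2025}]\label{thm:main}
The estimate $\hat\Theta_{\Pen}$ exists
\begin{enumerate}
\item[(a)] for every PSD $S$, if $\pen_D(x)-\log x\to\infty$ as $x\to\infty$;
\item[(b)] with probability 1 for a Gaussian sample covariance matrix $S$, if
$c_D>m_0/p$;
\item[(c)] for every PSD $S$ with strictly positive diagonal, if $c_D+c_O>m_0$.
\end{enumerate}
\end{theorem}

These are Carter's Proposition 3, Corollary 2 and Proposition 8. Part (c) with
$\pen_D=0$ is the existence statement in his Proposition 6. His Corollaries 3--5
follow, because a positive diagonal forces $m_0\le p-1$, and a Gaussian sample
covariance matrix with $m_0<p$ has positive diagonal with probability 1. The
accompanying non-existence results are recalled at the end of Section
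\ref{sec:joint}.

\subsection{Generalisations}

For $m_0\ge1$ the condition in (c) can be weakened to
\[
 (m_0+1)\,c_D+m_0\,c_O>m_0,
\]
and the right-hand side cannot be lowered (Proposition \ref{prop:sharp}). In
particular $c_O>1$ suffices whatever the rank. We also confirm two conjectures of
\citet[Sections 7.2 and 7.5]{Carter2025}, on diagonal penalties that are
unbounded below and on the $l_0$ penalty, and give a rank-dependent condition for
posterior propriety (Corollary \ref{cor:Bayes}).

\subsection{Discussion}

The only earlier proof of Theorem \ref{thm:main} known to us works with the
spectral decomposition of $\Theta$. It first reduces the problem to sequences
whose eigenvectors converge and whose eigenvalues are suitably separated
\citep[Lemma 1]{Carter2025}. Part (c) then needs a further limiting argument in
the null space of $S$ (Lemmas 2 and 3 there). Part (b) is deduced from the
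theorem of \citet{CarterMolinari2025}, whose proof studies the possible zero
patterns of orthogonal null vectors. Here Lemma \ref{lem:minor} replaces all of
these steps. Part (b) comes down to the fact that the smallest $m_0$ of $p$
numbers have at most the average value, and part (c) to writing out the sum
$\tr(S\Theta)$.

Two ideas come from earlier work. Lemma \ref{lem:minor} starts from the standard
inequality behind weak duality for the graphical lasso, where $S$ is replaced by
a nearby PD matrix such as $S+\lambda I_p$ \citep{Banerjee2008,Lauritzen2022}. A
fixed perturbation gives a bound that is linear in $\Theta$. We let the
perturbation depend on $\Theta$, as in the usual proof of Hadamard's inequality,
and this makes the bound logarithmic. Secondly, the plan of proving (c) by
finding an off-diagonal entry comparable in size to the whole matrix is Carter's,
although we find the entry differently.

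\section{Background and notation}\label{sec:bg}

Put $l(\Theta\mid S)=\log\det\Theta-\tr(S\Theta)$ and
$l_{\Pen}(\Theta\mid S)=l(\Theta\mid S)-\Pen(\Theta)$. In seeking a maximiser we
may restrict attention to
\[
 \mathcal L=\{\Theta\succ0: l_{\Pen}(\Theta\mid S)\ge\beta\},\qquad
 \beta=l_{\Pen}(I_p\mid S).
\]
Let $d=d(\Theta)=\max_i\theta_{ii}$. For PSD $\Theta$ we have
$\abs{\theta_{ij}}\le d$ and $\tr(S\Theta)\ge0$. The letter $C$ denotes a finite
positive constant that does not depend on $\Theta$ and may change between
occurrences.

For $J\subseteq\{1,\dots,p\}$, let $S_J$ be the principal submatrix of $S$
indexed by $J$, with $\det S_\emptyset=1$. If $S$ is written as the Gram matrix
of vectors $z_1,\dots,z_p$, then $\det S_J\ge0$, with strict inequality exactly
when $(z_j)_{j\in J}$ is linearly independent. Thus \emph{some} principal minor
of order $p-m_0$ is positive.

If $S$ is the sample covariance matrix of $n$ independent observations from a
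non-degenerate Gaussian distribution, then with probability 1 \emph{every}
principal minor of order $p-m_0$ is positive. Indeed, take the $z_j$ to be the
centred columns of the data matrix divided by $\sqrt n$. They have a joint
density on $H^p$, where $H\subseteq\mathbb R^n$ is a subspace of dimension
$\nu=n-1$, or $\nu=n$ if the mean is known. A non-zero polynomial vanishes only
on a null set, so almost surely any $\min\{p,\nu\}$ of the $z_j$ are linearly
independent, and then $p-m_0=\min\{p,\nu\}$.

\section{The likelihood function}\label{sec:lik}

By a standard compactness argument, only the diagonal of $\Theta$ has to be
controlled.

\begin{lemma}\label{lem:compact}
If $d$ is bounded on $\mathcal L$, then $\hat\Theta_{\Pen}$ exists.
\end{lemma}
\begin{proof}
The trace and the penalty are non-negative, so $\mathcal L$ lies in a set
$\{\Theta\succeq0: d\le C,\ \det\Theta\ge e^\beta\}$. This set is compact and
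consists of PD matrices. The upper semicontinuous function $l_{\Pen}$ attains a
maximum on it, which is global because the set contains $\mathcal L$.
\end{proof}

The next inequality says that the variables in a non-singular block of $S$
contribute only a constant to the log-likelihood.

\begin{lemma}\label{lem:minor}
Let $S$ be PSD with $\det S_J>0$. Then for every PD $\Theta$,
\[
 l(\Theta\mid S)\le\sum_{i\notin J}\log\theta_{ii}-\log\det S_J.
\]
\end{lemma}
\begin{proof}
The matrix $A=S+\diag(1/\theta_{11},\dots,1/\theta_{pp})$ is PD. Summing
$\log x\le x-1$ over the eigenvalues of $A^{1/2}\Theta A^{1/2}$ gives
\[
 \log\det A+\log\det\Theta\le\tr(A\Theta)-p=\tr(S\Theta),
\]
that is, $l(\Theta\mid S)\le-\log\det A$. By linearity of the determinant in each
column,
\[
 \det A=\sum_{K\subseteq\{1,\dots,p\}}\det S_K\prod_{i\notin K}\theta_{ii}^{-1}
 \ \ge\ \det S_J\prod_{i\notin J}\theta_{ii}^{-1}. \qedhere
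\]
\end{proof}

There are finitely many sets $J$, so $-\log\det S_J\le C$ even when $J$ is chosen
depending on $\Theta$.

\section{Diagonal penalty}\label{sec:diag}

Parts (a) and (b) are cases of one deterministic statement.

\begin{myprop}\label{prop:diag}
Let $0\le m\le p$ and let $S$ be PSD with all principal minors of order $p-m$
positive. If $\pen_D(x)-\frac mp\log x\to\infty$ as $x\to\infty$, then
$\hat\Theta_{\Pen}$ exists.
\end{myprop}
\begin{proof}
In Lemma \ref{lem:minor}, let $J$ index the $p-m$ largest diagonal entries of
$\Theta$. The sum then runs over the $m$ smallest, so
\begin{equation}\label{eq:average}
 l(\Theta\mid S)\le\frac mp\sum_{i=1}^p\log\theta_{ii}+C.
\end{equation}
Hence $\sum_i g(\theta_{ii})\le C$ on $\mathcal L$, where
$g(x)=\pen_D(x)-\frac mp\log x$. Since $g$ is bounded below and tends to $\infty$
as $x\to\infty$, each $\theta_{ii}$ is bounded on $\mathcal L$. Now apply Lemma
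\ref{lem:compact}.
\end{proof}

For $m=p$ the condition on $S$ always holds, which proves Theorem
\ref{thm:main}(a). For $m=m_0$ it holds with probability 1 in the Gaussian case,
which proves Theorem \ref{thm:main}(b).

\section{Off-diagonal and joint penalties}\label{sec:joint}

For part (c) we apply Lemma \ref{lem:minor} with only half of the trace term. The
other half shows that the trace is small on $\mathcal L$, so a large diagonal
entry has to be cancelled by a large off-diagonal entry.

\begin{myprop}\label{prop:joint}
Let $S$ be PSD with strictly positive diagonal. If $c_D+c_O>m_0$, then
$\hat\Theta_{\Pen}$ exists.
\end{myprop}
\begin{proof}
Lemma \ref{lem:minor}, applied to $S/2$ and a positive principal minor of order
$p-m_0$, gives $l(\Theta\mid S/2)\le m_0\log d+C$. Therefore
\begin{equation}\label{eq:budget}
 \tfrac12\tr(S\Theta)+\Pen(\Theta)
 =l(\Theta\mid S/2)-l_{\Pen}(\Theta\mid S)\le m_0\log d+C
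 \quad\text{on }\mathcal L.
\end{equation}
Let $\theta_{\max}$ be an off-diagonal entry of greatest absolute
value.\footnote{If $p=1$, put $\theta_{\max}=0$. The bound
$\delta d\le\abs{\theta_{\max}}$ below is then already a contradiction.} Writing
out the trace,
\begin{equation}\label{eq:trace}
 d\,\min_i s_{ii}\le\sum_i s_{ii}\theta_{ii}
 =\tr(S\Theta)-\sum_{i\ne j}s_{ij}\theta_{ij}
 \le\tr(S\Theta)+C\abs{\theta_{\max}}.
\end{equation}
Suppose that $d\to\infty$ along a sequence in $\mathcal L$. Then
$\tr(S\Theta)=O(\log d)$ by \eqref{eq:budget}, so by \eqref{eq:trace} there is
$\delta>0$ such that eventually $\delta d\le\abs{\theta_{\max}}\le d$. Thus
$\log\abs{\theta_{\max}}/\log d\to1$, and
\[
 \liminf\frac{\Pen(\Theta)}{\log d}
 \ge\liminf\frac{\pen_D(d)+\pen(\theta_{\max})}{\log d}\ge c_D+c_O>m_0.
\]
This contradicts \eqref{eq:budget}. So $d$ is bounded on $\mathcal L$, and Lemma
\ref{lem:compact} applies.
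\end{proof}

This completes the proof of Theorem \ref{thm:main}.

Carter's arguments for non-existence are already direct, and we recall them for
completeness. Let $v$ be a unit vector with $Sv=0$, and let
$\Theta=I_p+(x-1)vv^\top$ with $x\ge1$. Then $l(\Theta\mid S)=\log x-\tr S$ and
all $\abs{\theta_{ij}}\le x$. If the penalties are non-decreasing functions of
the absolute value, there is therefore no maximiser when
\[
 \liminf_{x\to\infty}\Big(p\pen_D(x)+\tbinom p2\pen(x)-\log x\Big)=-\infty.
\]
If $s_{ii}=0$, then $v$ can be the standard basis vector $e_i$, so that no
off-diagonal entry depends on $x$. A positive diagonal is thus necessary when
$\pen_D=0$.

\section{Generalisations}\label{sec:gen}

\subsection{The sharp joint threshold}

Proposition \ref{prop:joint} uses the penalty on only two entries of $\Theta$.
The following inequality allows all the off-diagonal entries to be used. Its
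proof merges the most strongly linked pair of indices, as in single-linkage
clustering, a construction that \citet[Appendix B]{Lauritzen2022} apply to $S$ in
a related existence problem.

\begin{lemma}\label{lem:merge}
If $\Theta$ is PD and $\sigma=\sum_{i,j}\theta_{ij}$, then
$\det\Theta\le(\sigma+p^2)^p\prod_{i<j}(1+\abs{\theta_{ij}})$.
\end{lemma}
\begin{proof}
We use induction on $p$, the case $p=1$ being clear. Relabel so that
$\theta_{\max}=\theta_{12}$. Since $\sigma>0$,
\[
 \theta_{11}\le\tr\Theta\le\sigma+p^2\abs{\theta_{12}}
 \le(\sigma+p^2)(1+\abs{\theta_{12}}).
\]
Add the first row to the second and the first column to the second. This
preserves $\theta_{11}$, the determinant and positive definiteness. Deleting the
first row and column now leaves a PD matrix $\Theta'$, and
$\det\Theta\le\theta_{11}\det\Theta'$ by the Schur complement formula. The
entries of $\Theta'$ sum to $\sigma$, and those above its diagonal are
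$\theta_{1j}+\theta_{2j}$ for $j\ge3$ and $\theta_{ij}$ for $3\le i<j$. Apply the
induction hypothesis to $\Theta'$ and use $1+\abs{x+y}\le(1+\abs x)(1+\abs y)$.
\end{proof}

\begin{myprop}\label{prop:sharp}
Let $1\le m_0\le p-1$. If $(m_0+1)c_D+m_0c_O>m_0$, then $\hat\Theta_{\Pen}$
exists for every PSD $S$ of rank $p-m_0$ with strictly positive diagonal. If
$(m_0+1)c_D+m_0c_O<m_0$, then it fails to exist for some such $S$ under the
penalties $\pen_D(x)=c_D\log(1+x)$ and $\pen(x)=c_O\log(1+\abs x)$.
\end{myprop}
\begin{proof}
Put $\kappa=m_0/(m_0+1)$, $X=\sum_i\log(1+\theta_{ii})$ and
$Y=\sum_{i<j}\log(1+\abs{\theta_{ij}})$. We first show that
\begin{equation}\label{eq:min}
 l(\Theta\mid S/2)\le\min\{\kappa X,Y\}+C.
\end{equation}
Write $S/2$ as the Gram matrix of non-zero vectors $z_1,\dots,z_p$. Choose $k$
with $\theta_{kk}=d$, and extend $z_k$ to a basis $(z_j)_{j\in J}$ of their span.
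The $m_0$ entries $\theta_{ii}$ with $i\notin J$ are at most $\theta_{kk}$, so
$\sum_{i\notin J}\log(1+\theta_{ii})\le\kappa X$. Lemma \ref{lem:minor} gives the
first bound in \eqref{eq:min}.

For the second, take a unit vector $w$ orthogonal to none of the $z_i$ and put
$u_i=w^\top z_i\ne0$. By Cauchy--Schwarz $uu^\top\preceq S/2$, so
$\sigma=u^\top\Theta u\le\frac12\tr(S\Theta)$. Lemma \ref{lem:merge} for the PD
matrix $(u_iu_j\theta_{ij})$ now gives
\[
 l(\Theta\mid S/2)\le Y+p\log(\sigma+p^2)-\sigma+C\le Y+C.
\]

Next choose finite $a_D\in[0,c_D)\cup\{0\}$ and $a_O\in[0,c_O)\cup\{0\}$ with
$a_D/\kappa+a_O=1+\epsilon$ for some $\epsilon>0$. Then
\[
 \Pen(\Theta)\ge a_DX+a_OY-C\ge(1+\epsilon)\min\{\kappa X,Y\}-C.
\]
With \eqref{eq:min} this shows that
$\frac12\tr(S\Theta)+\epsilon\min\{\kappa X,Y\}\le C$ on $\mathcal L$. If
$d\to\infty$ in $\mathcal L$, then $\abs{\theta_{\max}}\to\infty$ by
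\eqref{eq:trace}, so both $X$ and $Y$ diverge, which is impossible. Lemma
\ref{lem:compact} gives existence.

For the last claim, let $S$ be block diagonal with an all-ones block of order
$m_0+1$ and an identity block of order $p-m_0-1$. Take
\[
 \Theta=I_p+t\sum_{i=1}^{m_0}(e_i-e_{i+1})(e_i-e_{i+1})^\top,\qquad t\to\infty.
\]
Then $\tr(S\Theta)=p$ and $\log\det\Theta=m_0\log t+O(1)$. Exactly $m_0+1$
entries on the diagonal and $m_0$ above it depend on $t$, all of them linearly.
Hence
\[
 l_{\Pen}(\Theta\mid S)=\big(m_0-(m_0+1)c_D-m_0c_O\big)\log t+O(1)\to\infty.
 \qedhere
\]
\end{proof}

\subsection{Unbounded below penalties}

The following extension of parts (b) and (c) was conjectured by
\citet[Section 7.2]{Carter2025}, who proved it for part (a).

\begin{myprop}\label{prop:unbounded}
Theorem \ref{thm:main} remains true if, instead of being non-negative, $\pen_D$
is bounded below on $[1,\infty)$ and satisfies $\pen_D(x)-\log x\to\infty$ as
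$x\to0^+$.
\end{myprop}
\begin{proof}
Write $\log^\pm x=\max\{\pm\log x,0\}$. For a suitable constant $C$, the function
$\pen_D^*=\pen_D+\log^-+\,C$ is non-negative. It tends to $\infty$ at $0$ and
satisfies the same tail conditions at $\infty$ as $\pen_D$. Let $\Pen^*$ be the
penalty with $\pen_D^*$ in place of $\pen_D$.

If $\det S_J>0$, the minor stays positive when the indices with $\theta_{ii}<1$
are removed from $J$. Lemma \ref{lem:minor} for this smaller set gives
\begin{equation}\label{eq:plus}
 l_{\Pen}(\Theta\mid S)\le\sum_{i\notin J}\log^+\theta_{ii}-\Pen^*(\Theta)+C,
\end{equation}
and likewise for $S/2$. Using \eqref{eq:plus} instead of Lemma \ref{lem:minor},
the proofs of Propositions \ref{prop:diag} and \ref{prop:joint}, with $\log^+$
for $\log$ and $\Pen^*$ for $\Pen$, show that $d$ is bounded on $\mathcal L$.
Then \eqref{eq:plus} with $J=\emptyset$ bounds $\Pen^*$ on $\mathcal L$, so the
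$\theta_{ii}$ also stay away from $0$. Consequently $\Pen$ is bounded below on
$\mathcal L$, and $\det\Theta$ is bounded away from $0$ there. We conclude as in
Lemma \ref{lem:compact}.
\end{proof}

\subsection{Non-continuous and partial correlation based penalties}

The $l_0$ penalty $\pen(x)=\rho\,\mathbb I(x\ne0)$, $\rho>0$, is lower
semicontinuous, so the proof of Theorem \ref{thm:main} covers it. Part (a) for
this penalty was conjectured by \citet[Section 7.5]{Carter2025}.

In the proofs of (a) and (b), including their extension in Proposition
\ref{prop:unbounded}, the term $\sum_{i<j}\pen(\theta_{ij})$ can be any
non-negative lower semicontinuous function of $\Theta$. An $l_1$ penalty on the
partial correlations, together with $\pen_D(x)=c\log x$ and $m_0/p<c<1$,
therefore gives a new proof of \citet[Theorem 1.1]{CarterMolinari2025}. Their
parameter is $1-c$ in this notation.

\section{Bayesian methods and posterior propriety}\label{sec:Bayes}

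Consider a sample of size $n$ and a prior density on the PD matrices proportional
to $\prod_i\pi_D(\theta_{ii})\prod_{i<j}\pi(\theta_{ij})$.
\citet[Proposition 13]{Carter2025} proves that the posterior is proper by
bounding the likelihood with Hadamard's inequality. Using \eqref{eq:average} in
his argument gives the following, in which $m=p$ is his result.

\begin{mycor}\label{cor:Bayes}
Let $S$ be PSD with all principal minors of order $p-m$ positive. If $\pi$ is
integrable and $\int_0^\infty x^{nm/(2p)}\pi_D(x)\,dx<\infty$, then the posterior
is proper.
\end{mycor}
\begin{proof}
By \eqref{eq:average}, the likelihood $\exp\big(\frac n2 l(\Theta\mid S)\big)$ is
at most $C\prod_i\theta_{ii}^{nm/(2p)}$. Multiply by the prior and enlarge the
domain of integration to all $\theta_{ii}>0$ and $\theta_{ij}\in\mathbb R$. The
integral becomes a product of finite one-dimensional integrals.
\end{proof}

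For Gaussian data one may take $m=m_0$ with probability 1, so a moment of order
$nm_0/(2p)$ can be used in place of a moment of order $n/2$.

\end{document}
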